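\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\STAR}{\textnormal{STAR}}
\newcommand{\TSP}{\textnormal{TSP}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{Star Routing: Three Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given an unweighted graph $G=(V,E)$ and a set $X\subseteq E$, the star routing
problem asks for a shortest closed walk that meets every edge of $X$. We give
short, self-contained proofs of three theorems of Delle Donne and Tagliavini on
this problem.

The first is strong NP-completeness on rectangular grids. We double the
coordinates of a rectilinear TSP instance and mark two edges per point. Halving
a feasible walk, once rounding down and once rounding up, splits it into two
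tours, so the optimum doubles exactly. The second is that an
$\alpha$-approximation for metric TSP yields a $3\alpha$-approximation for star
routing. We obtain $\alpha+2\le 3\alpha$ by making the edges of a matching free.

The third is a $(3/2+\varepsilon)$-approximation for grids with sufficiently many
rows and columns and with $|E-X|=o(|E|)$. One counting argument shows that
visiting every vertex row by row already achieves this ratio. Under the same
assumptions, a diagonal route achieves $1+\varepsilon$.
\end{abstract}

\section{Introduction}

Suppose that a truck may serve the customers of a street block from either of the
block's two corners. How far must it drive to serve everybody? Delle Donne and
Tagliavini \cite{DT} took this question from a newspaper company and modeled it
on a graph whose edges are the blocks. As in their paper, a \emph{cycle} is a
closed walk, and it \emph{covers} a set of edges if it visits at least one end of
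each of them.

\begin{quote}
STAR ROUTING (\STAR)\\
INSTANCE: A simple graph $G=(V,E)$, a set $\emptyset\neq X\subseteq E$ of
customer edges, and an integer $K\geq 1$.\\
QUESTION: Is $X$ covered by some cycle of $G$ with at most $K$ steps?
\end{quote}

\noindent
They proved that \STAR\ is strongly NP-complete on grids, that it can be
approximated within three times any ratio available for metric \TSP, and that it
can be approximated within $3/2+\varepsilon$ on large grids where almost every
edge has a customer. We reprove all three results without using any of their
lemmas. Their remaining result, APX-hardness, already has a short proof, and we
do not revisit it.

The difficulty in the first two results is that we do not know which end of a
customer edge a cycle will visit. In \cite{DT} this uncertainty produces an error
at each customer, and the errors are added up along the cycle. We instead
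\emph{collapse the edge to a point}, so that covering it is the same as visiting
that point. In the hardness proof, this replaces a scale factor that grows with
the input, an error estimate and an integrality argument by an exact identity at
scale $2$. For the third result we count the edges that one step can cover. This
makes both the square-wave route of \cite{DT} and its three vertex cover lemmas
unnecessary.

\paragraph*{\textbf{Related work.}}
The case $X=E$ is the \emph{tour cover} problem of Arkin, Halld\'orsson and Hassin
\cite{AHH}, who approximated its weighted version within $5.5$ by combining
algorithms for vertex cover and \TSP. K\"onemann, Konjevod, Parekh and Sinha
\cite{KKPS} reached the factor $3$ with linear programming, and Nguyen \cite{Ng}
extended that factor to arbitrary $X$. Our general ratio is therefore no record;
its interest lies in the elementary proof. Starting from a maximal matching comes
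from \cite{DT}. Contracting edges before calling a \TSP\ algorithm is, as we
recall it, already an idea of \cite{AHH}, and we claim no priority for it.

Our reduction starts from the same problem as the one in \cite{DT}, and like that
one it scales the point set, a device which \cite{DT} relates to work of Demaine
and Rudoy \cite{DR}. Splitting a rectilinear length among shifted coarse grids is
also a familiar device; compare Arora \cite{Ar}. We have not found the resulting
exact reduction in the literature. The count we use for dense grids is of the
kind used for feedback vertex sets of grids by Luccio \cite{Lu}. Area and
perimeter bounds for a different covering route problem appear in \cite{ZSC}.

\paragraph*{\textbf{Organization.}}
Section~\ref{sec:hard} contains the hardness proof, Section~\ref{sec:general} the
approximation for general graphs, and Section~\ref{sec:dense} the results for
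dense grids. They can be read independently. Section~\ref{sec:open} closes with
two questions.

\paragraph*{\textbf{Notation.}}
We write $\ell(S)$ for the number of steps of a cycle $S$, and $\ell_w(S)$ for its
total weight under edge weights $w$. A single vertex is a cycle of length $0$.
The least length of a cycle covering $X$ is $\STAR^*(G,X)$, abbreviated to $\opt$.

For a finite set $R$ with a metric $d$, the least length of a tour of $R$ is
$\TSP^*(R,d)$. By the triangle inequality, every closed sequence of points that
includes all of $R$ has at least this length. The Manhattan metric is $d_1$.

The grid with $n$ rows and $m$ columns has vertex set
$\{1,\dots,m\}\times\{1,\dots,n\}$, with an edge between any two points at distance
$1$. Graphs, including grids, are given explicitly. We use Euler's theorem: a
connected multigraph with even degrees has a cycle, computable in polynomial time,
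that uses each edge exactly once.

\section{Hardness on grids, by rounding twice}
\label{sec:hard}

Rectilinear \TSP\ asks, for a set $P\subseteq\{1,\dots,m\}^2$ and an integer $L$,
whether $\TSP^*(P,d_1)\le L$. We use one external fact, the same as \cite{DT}: this
problem is NP-complete even when $m$ and $L$ are polynomially bounded in $|P|$
\cite{GGJ}. The fact also follows from the NP-completeness of Hamiltonicity for
finite induced subgraphs of the integer lattice \cite{IPS}. A connected such graph
on a set $P$ of at least three points fits in a box of side $|P|$, and it is
Hamiltonian exactly when $\TSP^*(P,d_1)\le|P|$.

\begin{theorem}[{\cite[Theorem 1]{DT}}]
\label{thm:hard}
\STAR\ is strongly NP-complete on grids.
\end{theorem}

\begin{proof}
A doubled spanning tree covers every edge of a grid, so only cycles of length at
most $2|V|$ are needed as certificates. Hence the problem is in NP.

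Given $P\subseteq\{1,\dots,m\}^2$ and $L$, let $G$ be the grid on
$\{1,\dots,2m+1\}^2$, let $X$ consist of the two horizontal edges at $2p$ for each
$p\in P$, and let $K=2L$. This instance has polynomial size and a polynomially
bounded $K$. It suffices to prove
\[
\STAR^*(G,X)=2\,\TSP^*(P,d_1).
\]
A tour of $P$, scaled by $2$ and drawn along grid lines, covers $X$. This proves
``$\le$''. For ``$\ge$'', let $S$ be a cycle covering $X$, and apply to its vertices
the maps
\[
f(x,y)=(\floor{x/2},\floor{y/2}),\qquad g(x,y)=(\ceil{x/2},\ceil{y/2}).
\]
When an integer $t$ changes by $1$, one of $\floor{t/2}$ and $\ceil{t/2}$ changes by
$1$ and the other stays fixed. So the closed sequences $f(S)$ and $g(S)$ have
Manhattan lengths adding up to $\ell(S)$.

For each $p\in P$, the map $f$ sends both ends of the edge to the right of $2p$ to
$p$, and $g$ sends both ends of the edge to the left of $2p$ to $p$. Since $S$ meets
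both edges, both $f(S)$ and $g(S)$ visit $p$. Each therefore has length at least
$\TSP^*(P,d_1)$, and $\ell(S)\ge 2\,\TSP^*(P,d_1)$.
\qed
\end{proof}

\section{Approximating the general case, with a free matching}
\label{sec:general}

An instance is feasible exactly when $X$ lies in one component of $G$, so we take
$G$ to be connected. If one vertex covers $X$, we return it. For the rest of the
paper we assume that this is not the case. Then $\opt\ge2$, and an optimal cycle
visits at most $\opt$ distinct vertices.

Algorithm~\ref{alg} uses an approximation algorithm $A$ for metric \TSP. The
distance $d_w$ in its third line is a metric on $R$: it is positive on distinct
points because a path of weight $0$ stays within one edge of the matching.

\begin{algorithm}
\caption{Routing with a free matching}
\label{alg}
\begin{algorithmic}[1]
\State Take a maximal matching $M$ of $(V,X)$. Let $R$ contain one end of each edge
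of $M$.
\State Give the edges of $M$ weight $w=0$ and all other edges of $G$ weight $w=1$.
\State Run $A$ on $(R,d_w)$, where $d_w$ is the shortest-path distance in $G$, and
expand the tour into shortest paths.
\State Insert a round trip along each edge of $M$. Call the resulting cycle $S$.
\State In the multigraph of the steps of $S$, delete two copies of an edge as long
as some edge has at least three. Return an Euler cycle of what remains.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:general}
If $A$ is an $\alpha$-approximation algorithm for metric \TSP, then
Algorithm~\ref{alg} is an $(\alpha+2)$-approximation algorithm for \STAR.
\end{theorem}

\begin{proof}
Every line takes polynomial time. The cycle $S$ visits both ends of every edge of
$M$, so it covers $X$ by maximality. The deletions preserve the vertex set,
connectivity and the parity of degrees. Thus the output exists and covers $X$. It
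has at most $\ell_w(S)\le\alpha\,\TSP^*(R,d_w)$ steps outside $M$, and at most $2|M|$
steps in $M$.

An optimal cycle meets each of the disjoint edges of $M$, so $|M|\le\opt$. Adding
round trips of weight $0$ makes it visit all of $R$, so $\TSP^*(R,d_w)\le\opt$. The
output therefore has length at most $(\alpha+2)\,\opt$.
\qed
\end{proof}

Since $\alpha\ge1$, this contains the $3\alpha$ bound of \cite[Theorem 7]{DT}. The
gain comes from paying for the matching after the call to $A$, so that its cost is
not multiplied by $\alpha$.

\begin{corollary}
\STAR\ has a $7/2$-approximation algorithm. On planar graphs it has a
$(3+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.
\end{corollary}

\begin{proof}
Christofides' algorithm \cite{Ch} has $\alpha=3/2$. For planar $G$, use Klein's
algorithm \cite{Kl} in line 3. Given a planar graph with nonnegative edge weights and
a vertex set $R$, it finds in polynomial time a closed walk through $R$ whose weight
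is at most $1+\varepsilon$ times the minimum.
\qed
\end{proof}

\section{Dense grids, by counting three edges per step}
\label{sec:dense}

Let $G$ be a grid with $n$ rows and $m$ columns, so that $|E|=2nm-n-m$. Put
\[
B=\opt+|E-X|,\qquad \eta=1/n+1/m.
\]
The only lower bound we need is the following.

\begin{lemma}
\label{lem:count}
$|X|\le3\,\opt+1$. Consequently, $2nm\le3B+n+m+1$ and $n+m\le4\eta B$.
\end{lemma}

\begin{proof}
Follow an optimal cycle. Its first vertex covers at most $4$ edges. Each of the other
$\opt-1$ vertices covers at most $3$ new edges, because the edge by which it is
entered is already covered. This proves the first claim.

It follows that $|E|\le3B+1$, which is the second claim. Finally, $G$ is connected and
$B\ge2$, so $nm\le|E|+1\le4B$. Multiplying by $\eta$ gives the third.
\qed
\end{proof}

This is already enough for \cite[Theorem 13]{DT}, with the plainest possible route.

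\begin{theorem}
\label{thm:snake}
Traverse the rows in order, in alternating directions, and return to the start by a
shortest path. This cycle covers $E$ and has length at most $(3/2+6\eta)B$.
\end{theorem}

\begin{proof}
The cycle visits every vertex. By Lemma~\ref{lem:count}, its length is at most
\[
(nm-1)+(n+m-2)\le\tfrac32B+\tfrac32(n+m)\le\left(\tfrac32+6\eta\right)B.
\]
\qed
\end{proof}

Lemma~\ref{lem:count} suggests that a better route should skip a third of the
vertices. Skipping every third diagonal works.

\begin{theorem}
\label{thm:stairs}
If $n,m\ge2$, a cycle that covers $E$ and has length at most $(1+18\eta)B$ can be
computed in polynomial time.
\end{theorem}

\begin{proof}
Choose $r$ so that at least $nm/3$ vertices $(x,y)$ satisfy $x+y\equiv r\pmod 3$. No
two of them are adjacent, so the set $U$ of the remaining vertices meets every edge.
Let $F$ be the set of edges with both ends in $U$, and let $D$ be the boundary cycle of
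the grid, which has $2(n+m)-4$ edges.

A vertex with $x+y\equiv r+1$ is joined in $F$ exactly to its right and upper
neighbors, where these exist. A vertex with $x+y\equiv r+2$ is joined exactly to its
left and lower neighbors, where these exist. So all degrees in $F$ are at most $2$,
which gives $|F|\le|U|\le2nm/3$, and all vertices of odd degree lie on $D$. Moreover,
every vertex of $U$ is connected to $D$ in $F$, by alternating right and down steps.

There is an even number of vertices of odd degree in $F$. List them in order around
$D$, and join the first to the second, the third to the fourth, and so on, by
edge-disjoint arcs of $D$. The multigraph formed by $F$, $D$ and these arcs is
connected, has even degrees and contains $U$. Its Euler cycle covers $E$, and by
Lemma~\ref{lem:count} its length is at most
\[
\tfrac23nm+4(n+m)-8\le B+\tfrac{13}{3}(n+m)\le(1+18\eta)B.
\]
\qed
\end{proof}

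\begin{corollary}
Consider a family of grid instances with $|E-X|=o(|E|)$, and fix $\varepsilon>0$. Once
$n$ and $m$ are both large enough, the cycle of Theorem~\ref{thm:snake} has length at
most $(3/2+\varepsilon)\opt$, and the cycle of Theorem~\ref{thm:stairs} has length at
most $(1+\varepsilon)\opt$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:count} gives $\opt\ge|X|/4=(1-o(1))|E|/4$. Hence $B=(1+o(1))\opt$, and
$\eta\to0$ as $n,m\to\infty$.
\qed
\end{proof}

The first bound is \cite[Theorem 15]{DT}, and the second strengthens it.

\section{Open questions}
\label{sec:open}

With Christofides' algorithm, Theorem~\ref{thm:general} gives $7/2$, whereas linear
programming gives $3$, even with weights \cite{Ng}. Is there an argument as short as
that of Section~\ref{sec:general} which reaches $3$ on all unweighted graphs?

The route of Theorem~\ref{thm:stairs} ignores $X$, and so it is useful only when nearly
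every block has a customer. Can an equally elementary construction come close to the
optimum when only a constant fraction of the blocks do?

\begin{thebibliography}{99}

\bibitem{AHH}
Arkin, E.M., Halld\'orsson, M.M., Hassin, R.: Approximating the tree and tour covers of
a graph. Information Processing Letters 47, 275--282 (1993)

\bibitem{Ar}
Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and
other geometric problems. Journal of the ACM 45(5), 753--782 (1998)

\bibitem{Ch}
Christofides, N.: Worst-case analysis of a new heuristic for the travelling salesman
problem. Technical Report 388, GSIA, Carnegie Mellon University (1976)

\bibitem{DT}
Delle Donne, D., Tagliavini, G.: Star routing: between vehicle routing and vertex cover.
arXiv:1901.09154 (2019)

\bibitem{DR}
Demaine, E.D., Rudoy, M.: A simple proof that the $(n^2-1)$-puzzle is hard.
arXiv:1707.03146 (2017)

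\bibitem{GGJ}
Garey, M.R., Graham, R.L., Johnson, D.S.: Some NP-complete geometric problems. In: STOC
1976, pp. 10--22

\bibitem{IPS}
Itai, A., Papadimitriou, C.H., Szwarcfiter, J.L.: Hamilton paths in grid graphs. SIAM
Journal on Computing 11(4), 676--686 (1982)

\bibitem{Kl}
Klein, P.N.: A subset spanner for planar graphs, with application to subset TSP. In: STOC
2006, pp. 749--756

\bibitem{KKPS}
K\"onemann, J., Konjevod, G., Parekh, O., Sinha, A.: Improved approximations for tour and
tree covers. Algorithmica 38(3), 441--449 (2004)

\bibitem{Lu}
Luccio, F.L.: Almost exact minimum feedback vertex set in meshes and butterflies.
Information Processing Letters 66(2), 59--64 (1998)

\bibitem{Ng}
Nguyen, V.H.: Approximation algorithms for metric tree cover and generalized tour and
tree covers. RAIRO Operations Research 41(3), 305--315 (2007)

\bibitem{ZSC}
Zeng, L., Smilowitz, K., Chopra, S.: Generalizing the covering path problem on a grid.
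arXiv:1904.12258 (2019)

\end{thebibliography}

\end{document}
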